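# A Threshold Theorem for Map Learning with Errors in Both Movement and Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot exploring a building will sometimes misperceive its surroundings, and will sometimes end up where it did not intend to go without noticing. We ask when it can nevertheless learn an exact map. The environment is an arbitrary connected subgraph of a grid, and its outputs may be ambiguous. Faults occur at a constant rate $\epsilon$, and an adversary decides what each fault does to the robot's position and percept.

Suppose that any two places within distance $r$ can be told apart by some sequence of $\varphi(r)$ actions, and let $\Lambda=\sum_r r^{-2}\ln\varphi(r)$. For $\epsilon\le e^{-C\Lambda}$ we give a deterministic algorithm that learns every such environment with high probability. It uses $m^{1+o(1)}$ actions, where $m$ bounds the number of places. Conversely, under a mild growth condition on $\varphi$, no algorithm succeeds in any amount of time when $\epsilon>81e^{-\Lambda/8}$. Thus a positive error rate can be tolerated, independently of the size of the environment, if and only if the series converges.

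**Keywords:** Map learning, automata inference, noisy movement, noisy outputs, perceptual aliasing, fault tolerance

## 1. Introduction

A robot has two kinds of evidence about where it is: what it has done and what it sees. When one kind is reliable, it can be used to correct the other. Dean et al. (1995) showed that a robot with perfect movement can learn a finite automaton from noisy outputs, given a distinguishing sequence. Their robot repeats the sequence until it is traveling in a cycle, and then averages its observations. They left open the case in which movement is also noisy, and doubted that a distinguishing sequence would make it tractable. They also proposed making use of the special structure of office environments.

We take up both questions for the environments of their experiments, which are subgraphs of a grid with actions along the compass directions. The difficulty is that, at a constant error rate, long experiments are almost never carried out as planned. Yet long experiments seem necessary, since two wings of a building may look alike over a great distance. Averaging does not solve the problem, because the errors may be biased in an unknown way.

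We show that the tolerable error rate is governed by how long *nearby* places can look alike. If places at distance $r$ can be told apart in $\varphi(r)$ steps, the relevant quantity is

$$\Lambda=\sum_{r=1}^{\infty}\frac{\ln\varphi(r)}{r^2}.$$

When $\Lambda$ is finite, a faulty robot can simulate a perfect one at some constant error rate, and so learn the map. It needs no landmarks, reset, distinguishing sequence, or statistical model of its errors. When $\Lambda$ is infinite, every positive error rate makes two different maps indistinguishable. For example, $\varphi(r)$ may grow like $\exp(r/\ln^2 r)$, but not like $\exp(r/\ln r)$.

The algorithm is a hierarchy of simulations in the manner of Gács (1986). In such a hierarchy, a mistaken correction can multiply the error by a constant at every level, which is too much to lose near the boundary just described. Our remedy is for each level to correct its odometer by only a small amount, even when it believes that it knows the whole error.

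## 2. Preliminaries

Fix a dimension $d$. A *grid environment* $M$ is a finite connected subgraph of the lattice $\mathbb Z^d$. We regard it as a deterministic finite automaton in which

- the states, called *cells*, are the vertices;
- the actions are the $2d$ unit vectors and the vector $0$;
- action $b$ takes cell $q$ to $qb$, which is $q+b$ if that edge is present and $q$ otherwise; and
- the output $\gamma(q)$ lists the edges present at $q$, and may also carry an arbitrary label.

To *learn* $M$ is to output it up to translation. We write $\|\cdot\|$ for the $\ell^1$ norm, $\operatorname{dist}$ for graph distance in $M$, and $x_+$ for $\max(x,0)$. Unless stated otherwise, constants depend only on $d$.

The *$\ell$-view* of $q$ is the set of pairs $(c-q,\gamma(c))$ with $\operatorname{dist}(c,q)\le\ell$. Outputs show which moves are possible. Hence two cells have the same $\ell$-view exactly when no sequence of at most $\ell$ actions distinguishes them.

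A *profile* is a nondecreasing function $\varphi:\{1,2,\dots\}\to\{2,3,\dots\}$. We say that $M$ *has profile* $\varphi$ if, for every $r$, distinct cells $q,q'$ with $\|q-q'\|\le r$ have different $\varphi(r)$-views. We define $\Lambda$ as in the introduction. Note that $\Lambda>1$.

A profile with finite $\Lambda$ allows a great deal of ambiguity. Consider a corridor of $n$ cells labeled by the Thue–Morse word. That word has no factor of period $r$ and length $2r+1$, so the corridor has profile $2r$ for every $n$. It also contains two identical stretches of length $\Omega(n)$, so each of its distinguishing sequences has length $\Omega(n)$.

## 3. Uncertainty in movement and observation

Number the robot's actions $1,2,\dots$. A random set $F$ of them is *faulty*. If the robot executes $b$ at $q$ and the action is not faulty, it arrives at $qb$ and observes $\gamma(qb)$. If the action is faulty, an adversary places it at any cell within graph distance $2$ of $qb$ and shows it any percept. This covers stalling, overshooting, slipping sideways and executing the wrong action. The robot is not told which actions are faulty.

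We say that faults have *rate* $\epsilon$ if

$$\Pr(S\subseteq F)\le\epsilon^{|S|}\qquad\text{for every finite set }S. \tag{1}$$

This is a customary assumption in fault-tolerant computation (Gács, 1986). It holds, for instance, if each action is faulty with probability at most $\epsilon$ given the past. The adversary knows the environment, the algorithm and $F$. It also knows the coin tosses of a randomized algorithm, in which case (1) is required for each outcome of the tosses.

**Theorem 1.** *There is a constant $C$ with the following property. Let $\varphi$ be a profile with $\Lambda<\infty$, and let faults have rate $\epsilon\le e^{-C\Lambda}$. Given $\varphi$, $\Lambda$, $m$ and $\delta$, a deterministic algorithm learns every grid environment with profile $\varphi$ and at most $m$ cells, with probability at least $1-\delta$. The number of actions and the running time are at most $(e^{\Lambda}m/\delta)^C$. For fixed $\varphi$, the number of actions is $m\,(m/\delta)^{o(1)}$.*

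**Theorem 2.** *Let $d\ge2$, and let $\varphi$ be a profile with $\varphi(2r)\ge2\varphi(r)$ for all $r$. Suppose that $81e^{-\Lambda/8}<\epsilon\le1$, where the left side is $0$ if $\Lambda=\infty$. There are two grid environments with profile $\varphi$ such that every algorithm, under suitable faults of rate $\epsilon$, fails to learn one of them with probability at least $1/2$. This holds even with unlimited time and a distinguishing sequence.*

For these profiles, then, the critical error rate lies between $e^{-C\Lambda}$ and $81e^{-\Lambda/8}$. Below this range learning takes almost linearly many actions, and above it learning is impossible. Section 5 extends Theorem 1 to sensors that are correct with any probability $\alpha>1/2$.

## 4. Learning algorithms

We first describe a procedure that keeps the robot attached to one cell in spite of a limited amount of error. We then use it to turn a robot into a more reliable one, and repeat that construction to prove Theorem 1. Finally we prove Theorem 2. In Sections 4.1–4.3, $\Lambda$ may be any upper bound on the series.

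Every level of the construction has the same interface. A *walker with reach $L$* is a procedure that accepts commands $b_1,b_2,\dots$. It has an initial odometer reading $O_0\in\mathbb Z^d$. After step $\tau$ it reports a percept $y_\tau$ and a reading $O_\tau\in\mathbb Z^d$. On every run there must exist cells $q_\tau$, *drifts* $E_\tau\in\mathbb Z^d$ and nonnegative integer *damages* $D_\tau$ such that:

- **(W1)** $\|E_\tau-E_{\tau-1}\|\le D_\tau$ and $\operatorname{dist}(q_{\tau-1},q_\tau)\le L$.
- **(W2)** If $D_\tau=0$, then $q_\tau=q_{\tau-1}b_\tau$ and $y_\tau=\gamma(q_\tau)$, and $O=q+E$ holds at both times $\tau-1$ and $\tau$.

A step is *sound* if $D_\tau=0$, and *damaged* otherwise. During a run of sound steps the walker behaves like a perfect robot whose odometer is off by a constant vector. The quantities $q_\tau,E_\tau,D_\tau$ appear only in the analysis.

The physical robot provides a walker $\mathcal W_0$ with reach $L_0=6$. On command $b$ it executes $0$ and then $b$, and reports the second percept. It adds $b$ to its odometer if the first percept showed that edge. Let $q_\tau$ be its true cell and let $E_\tau=O_\tau-q_\tau$. Then (W1) and (W2) hold with $D_\tau=6$ if either action is faulty and $D_\tau=0$ otherwise.

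### 4.1. The localization procedure

Fix a walker with reach $L\ge2$ and an integer *tolerance* $s\ge2$. Put

$$f=\varphi(4s),\qquad u=2s+f+1,\qquad G=2u+L.$$

The robot remembers a cell by a pair $(V,a)$, meant to be the cell's $f$-view and its odometer coordinates. The view need not identify the cell in the whole environment, but it does so among nearby cells.

The robot looks for the cell by exploring larger and larger balls around $a$. Starting with small balls keeps a fault from carrying it much farther away than it already is. If the cell cannot be found, the robot adopts its present cell instead.

*4.1.1. The* ANCHOR *algorithm.* The subroutine SURVEY$(a,\rho)$ first issues the command $0$. It gives up if the odometer is then farther than $\rho$ from $a$. Otherwise it makes a depth-first traversal, naming cells by their odometer readings and entering only names within $\rho$ of $a$, and returns to its starting point. It gives up at once if a move fails to change the odometer by the commanded vector. It takes at most $2(2\rho+1)^d$ steps.

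ANCHOR$(b)$ updates $(V,a)$ as follows.

1. Make $2s+1$ *searches*. A search performs the following *round* for $\rho=1,2,\dots,3sG$, stopping as soon as it casts a vote.

   (a) Run SURVEY$(a,\rho)$.

   (b) If the survey is completed, look in its map for a cell $c$ named within $2s$ of $a$, such that all cells within graph distance $f+1$ of $c$ were mapped and the $f$-view of $c$ is $V$.

   (c) If there is such a cell, vote for the $f$-view and the name of $cb$. Then walk to $cb$ along the traversal tree, giving up under the same rule as SURVEY.

2. If some view has at least $s+1$ votes, set $V$ to that view. Set $a$ to the coordinatewise lower median of the names in those votes.

3. Otherwise, set $a$ to the current odometer reading and run SURVEY$(a,f)$. Set $V$ to the $f$-view of the starting cell, or to an arbitrary value if the survey gives up.

4. Issue the command $0$ until the call has taken a fixed number of steps, polynomial in $s$, $f$ and $L$.

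*4.1.2. Justification.* Let $h_g(q)$ be the least $h$ such that some path from $q$ to $g$ uses only cells $c$ with $\|c-g\|\le h$. We say that the robot is *anchored at $g$* at time $\tau$ if $V$ is the $f$-view of $g$ and

$$\|a-g-E_\tau\|\le s,\qquad h_g(q_\tau)\le sG+2 .$$

**Lemma 1.** *Consider a call of* ANCHOR$(b)$.

*(a) If it begins anchored at $g$ and its total damage is at most $s$, it ends anchored at $gb$.*

*(b) If all its steps are sound, it ends anchored at some cell, whatever $(V,a)$ was initially.*

*In both cases the final anchor $g'$ equals $q_\tau$ for some time $\tau$ in the call. Moreover, each coordinate of the final $a-g'$ lies between the least and greatest values of that coordinate of $E$ during the call.*

*Proof.* (a) Throughout Step 1 we have $\|a-g-E_\tau\|\le2s$. Write $h$ for the current value of $h_g(q_\tau)$.

First consider a round of radius $\rho$ whose steps are all sound. Then $E$ is constant, and the survey produces a true map in which cell $c$ is named $c+E$. A cell found in Step 1(b) is within $4s$ of $g$ and has the same $f$-view, so it is $g$. Hence if the round votes, it votes for the view of $gb$ and the name $gb+E$, and it ends at $gb$.

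The round does vote if $\rho\ge h+u$. In that case a path to $g$, and all cells within graph distance $f+1$ of $g$, have names within $\rho$ of $a$. If the round does not vote, it ends where it began.

Next consider a round with $k\ge1$ damaged steps. By (W1), each damaged step increases $h$ by at most $L$. A sound command $0$ leaves $h$ unchanged. Every other command is issued with the odometer within $\rho$ of $a$, so if it is sound it begins within $\rho+2s$ of $g$. The round therefore ends with a value of at most $\max(h,\rho+u)+kL$, where $h$ is the value at its start.

Between rounds, define $\Phi=\max(h+u,\rho)$, where $\rho$ is the radius of the next round, taken to be $1$ at the end of a search. We have shown the following.

- A sound round that does not vote has $\rho<h+u$, and does not increase $\Phi$.
- A sound round that votes leaves $\Phi\le1+u$.
- A round with $k\ge1$ damaged steps increases $\Phi$ by at most $2u+kL\le kG$.

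There are at most $s$ damaged steps, so $\Phi\le(sG+2+u)+sG\le3sG$ throughout. Thus every search with no damaged step votes, and votes correctly. There are at least $s+1$ such searches and at most $s$ others.

Step 2 therefore selects the view of $gb$. Each coordinate of the median lies between the corresponding coordinates of two correct votes. This gives the claim about $a-gb$. Since $E$ has total variation at most $s$, it also gives $\|a-gb-E_\tau\|\le s$ at the end of the call.

After a correct vote in a sound round we have $\Phi\le1+u$. Each later damaged step, including those in Step 4, adds at most $G$. So the call ends with $h_g\le1+sG$, and hence with $h_{gb}\le2+sG$.

(b) Now $E$ is constant. If the first search does not vote, it ends where it began and all the other searches repeat it. Step 3 then anchors the robot at its current cell.

If the first search votes, it has found a cell $c$ with view $V$ and $\|a-c-E\|\le2s$, and it ends at $cb$. These are the only facts about $g$ used in our analysis of sound rounds. So every later search casts the same vote, and the call ends anchored at $cb$. In both cases the final anchor $g'$ satisfies $a-g'=E$. □

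### 4.2. The error reduction procedure

We now build a new walker from the given one. If little damage occurs, ANCHOR carries out the command correctly, and the robot could remove the entire error from its odometer. If much damage occurs, the robot may settle on a look-alike cell, and the same correction would make the odometer worse.

The robot cannot tell these cases apart. It therefore limits the correction to $2t$, where $t\ge1$ is a second integer parameter.

*4.2.1. The* LIFT *algorithm.* A *block* with command $b$ consists of ANCHOR$(b)$ followed by $s$ calls of ANCHOR$(0)$. Every block takes the same number $T$ of steps of the given walker. Let $(V_i,a_i)$ be the stored pair after block $i$.

1. Start with $V$ empty and $a=O_0$, and run block $0$ with command $0$. Set $O'_0=0$.

2. On receiving command $b_i$, for $i\ge1$:

   (a) Run block $i$ with command $b_i$.

   (b) Let $n_i=b_i$ if the center of $V_{i-1}$ shows that edge, and let $n_i=0$ otherwise.

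   (c) Starting from the vector $a_i-a_{i-1}$, take $2t$ unit steps toward $n_i$, stopping if $n_i$ is reached. Add the result to $O'_{i-1}$ to obtain $O'_i$.

   (d) Report $O'_i$ and the output at the center of $V_i$.

*4.2.2. Justification.* Let $S_i$ be the total damage of the steps in block $i$, and let $\kappa=1+9t/s$.

**Lemma 2.** LIFT *is a walker with reach $2TL$. Its damages can be chosen as follows. Block $i$ makes nonnegative charges to the new steps $i$ and $i+1$, totaling at most*

$$(\kappa S_i-t)_+ ,$$

*and the damage of a new step is the sum of the two charges it receives.*

*Proof.* Call block $i$ *light* if $S_i\le s$, and *heavy* otherwise.

In a light block, one of the $s+1$ calls has only sound steps. By Lemma 1(b) for that call and Lemma 1(a) for the later ones, the block ends anchored at some cell $g_i$. If block $i-1$ is also light, then Lemma 1(a) applies to every call of block $i$, and $g_i=g_{i-1}b_i$.

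For a light block put $z_i=a_i-g_i$. For a heavy block let $g_i$ and $z_i$ be the values of $q$ and $E$ at its end. In either case $g_i$ is one of the cells $q_\tau$ of block $i$, so $\operatorname{dist}(g_{i-1},g_i)\le2TL$.

Let $S_i^-$ and $S_i^+$ be the distances from $z_i$ to the values of $E$ at the start and end of block $i$. Each coordinate of $z_i$ lies between the extreme values of that coordinate of $E$ in the block. Adding up total variations coordinate by coordinate gives $S_i^-+S_i^+\le S_i$. Also,

$$\|z_i-z_{i-1}\|\le S_{i-1}^++S_i^- .$$

Define the cells of the new walker to be the $g_i$, and its drifts to be $E'_i=O'_i-a_i+z_i$. Then $O'_i=g_i+E'_i$ whenever block $i$ is light. Step 2(c) changes its vector by at most $2t$, so in all cases

$$\|E'_i-E'_{i-1}\|\le S_{i-1}^++S_i^-+2t .$$

Suppose that blocks $i-1$ and $i$ are both light. Then $g_i-g_{i-1}=n_i$, and so $a_i-a_{i-1}-n_i=z_i-z_{i-1}$. In this case

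$$\|E'_i-E'_{i-1}\|=\|O'_i-O'_{i-1}-n_i\|=(\|z_i-z_{i-1}\|-2t)_+\le(S_{i-1}^+-t)_++(S_i^--t)_+ .$$

Let block $i$ charge $(S_i^--t)_+$ to step $i$ and $(S_i^+-t)_+$ to step $i+1$. If the block is heavy, add $4t$ to each charge. The last two displays give (W1). A step with no damage has both of its blocks light, which gives (W2).

The charges of a light block total at most $(S_i-t)_+$. Those of a heavy block total at most $S_i+8t$, which is at most $\kappa S_i-t$ because $S_i>s$. □

Since $T$ is polynomial in $s,f,L$, there is a constant integer $c_0\ge2$ such that

$$2TL\le(sfL)^{c_0}. \tag{2}$$

Note that $T$ does not depend on $t$.

### 4.3. The map learning procedure

Lemma 2 presents a trade-off. Subtracting $t$ must make damage rare enough for the next level, whose blocks are long. On the other hand, the factors $1+9t/s$ must have a bounded product. Convergence of the series allows both.

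*4.3.1. The* LEARNMAP *algorithm.* Let $s_j=(2c_0)^j$. For $j\ge1$, let $T_j$ be the block length for tolerance $s_j$ and reach $L_{j-1}$, and let $L_j=2T_jL_{j-1}$.

1. Let $J\ge1$ be least such that $\Lambda s_J\ge\ln(20m/\delta)$.

2. Put $t_j=\lceil(1+\ln L_{j+1})/\Lambda\rceil$ for $1\le j<J$, and put $t_J=s_J$.

3. For $j=1,\dots,J$, let $\mathcal W_j$ be LIFT applied to $\mathcal W_{j-1}$ with parameters $s_j$ and $t_j$.

4. Using $\mathcal W_J$, issue $0$ and traverse the environment depth first, naming cells by odometer readings. Stop after at most $2m$ steps, and output the map.

If all the steps of $\mathcal W_J$ are sound, the output is a translate of $M$.

*4.3.2. Required number of steps.* Put $x_j=(\ln L_j)/s_j$. By (2),

$$x_j\le\frac{x_{j-1}}2+c_0\,\frac{\ln s_j+\ln\varphi(4s_j)}{s_j}.$$

The ranges $4s_j\le r<8s_j$ are disjoint, and $r^{-2}$ sums to at least $1/(8s_j)$ over the $j$th of them. Hence $\sum_j\ln\varphi(4s_j)/s_j\le8\Lambda$. Summing the recurrence gives

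$$\sum_{j\ge0}x_j\le2\ln L_0+O(\Lambda)\le C_1\Lambda \tag{3}$$

for a constant $C_1$.

One step of $\mathcal W_j$ takes $2T_1\cdots T_j\le L_j$ actions. The initial blocks of all the levels take at most $2L_J$ actions together. So LEARNMAP takes at most $(2m+2)L_J$ actions, and its running time is polynomial in this number.

By (3) and the choice of $J$,

$$\ln L_J\le C_1\Lambda s_J\le2c_0C_1\max\{\Lambda,\ \ln(20m/\delta)\}.$$

This proves the general bound in Theorem 1. For fixed $\varphi$, (3) implies $x_j\to0$. Then $\ln L_J=o(s_J)=o(\ln(m/\delta))$, which proves the almost linear bound.

*4.3.3. Probability of failure.* Let $\kappa_j=1+9t_j/s_j$. For $j<J$ we have $t_j/s_j\le2/s_j+2c_0x_{j+1}/\Lambda$. By (3), there is a constant $K$ with $\prod_{j\le J}\kappa_j\le K$.

By (1), the steps of $\mathcal W_0$ in a given set $I$ are all damaged with probability at most $(2\epsilon)^{|I|}$. Also, $\ln T_1\le2c_0C_1\Lambda$. So if $\epsilon\le e^{-C\Lambda}$ with $C$ large enough, the damages of $\mathcal W_0$ satisfy

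$$\mathbb E\prod_{\tau\in I}\mathbf 1[D_\tau>0]\,e^{K\Lambda D_\tau}\le\bigl(2\epsilon e^{6K\Lambda}\bigr)^{|I|}\le T_1^{-|I|}. \tag{4}$$

Suppose that a particular step of $\mathcal W_J$ is damaged. We trace its damage down through the levels. Let $I_J$ consist of that step. For $j=J,\dots,1$, define:

- $A_j$, the set of level-$j$ blocks that make a positive charge to a step in $I_j$;
- $I_{j-1}$, the set of damaged steps of $\mathcal W_{j-1}$ in those blocks.

Let $\mu_j$ be the total damage of $I_j$. Every block in $A_j$ has a positive total charge, so Lemma 2 gives $\mu_j\le\kappa_j\mu_{j-1}-t_j|A_j|$. It follows that

$$K\mu_0\ge\sum_{j=1}^Jt_j|A_j|. \tag{5}$$

Fix a possible value of the tuple $(A_J,\dots,A_1,I_0)$. By (4) and Markov's inequality, the probability that all of $I_0$ is damaged and (5) holds is at most

$$T_1^{-|I_0|}\prod_{j=1}^Je^{-\Lambda t_j|A_j|}.$$

We sum this bound over all tuples, starting from the lowest level. Blocks have fixed lengths, so given $A_1$, the set $I_0$ lies in a fixed set of $T_1|A_1|$ steps. The sum over $I_0$ contributes at most $(1+1/T_1)^{T_1|A_1|}\le e^{|A_1|}$.

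Inductively, each member of $A_j$ now has weight $e^{1-\Lambda t_j}$. For $j<J$ this weight is at most $1/L_{j+1}\le1/(2T_{j+1})$. Given $A_{j+1}$, the set $A_j$ lies in a fixed set of at most $2T_{j+1}|A_{j+1}|$ blocks. So the sum over $A_j$ contributes at most $e^{|A_{j+1}|}$.

Finally, $A_J$ is a nonempty subset of two fixed blocks. The given step is therefore damaged with probability at most

$$3e^{1-\Lambda s_J}\le\frac{\delta}{2m}.$$

A union bound over $2m$ steps completes the proof of Theorem 1. □

The last argument did not depend on the commands given to $\mathcal W_J$. The same construction therefore simulates any $2m$ steps of any program written for a perfect robot.

### 4.4. Must the series converge?

We now prove Theorem 2 using two rectangular rooms of different heights. Each column of a room displays the robot's height modulo a power of two, and columns with larger moduli are farther apart. Two vertical slips of equal size, completed between informative columns, combine into an undetected slip of twice that size. If $\Lambda$ is large, the number of opportunities for such combinations eventually outweighs their improbability.

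*4.4.1. The scales.* Let $w_0=1$. For $j\ge1$, let $w_j$ be the largest power of two not exceeding $\varphi(2^{j-1})$. By the growth condition, $k_j=w_j/w_{j-1}$ is an even integer.

Let $p_0=\epsilon/9$. Let $p_j$ be the probability of at least two successes in $k_j$ independent trials with success probability $p_{j-1}$. Requiring one success in each half of the trials shows that

$$p_j\ge\bigl(1-e^{-k_jp_{j-1}/2}\bigr)^2\ge\tfrac19\min(1,k_jp_{j-1})^2 .$$

We claim that $k_jp_{j-1}\ge1$ for some $j$. Otherwise, for every $j$,

$$0\ge2^{-j}\ln p_j\ge\ln p_0+\sum_{i=1}^j2^{1-i}\ln\frac{k_i}3\ge\ln\frac{p_0}9+\sum_{i=1}^j2^{-i}\ln w_i .$$

Now $\ln w_i\ge\frac12\ln\varphi(2^{i-1})$. Grouping the terms of $\Lambda$ with $2^{i-2}<r\le2^{i-1}$ gives $\Lambda\le\sum_{i\ge1}2^{2-i}\ln\varphi(2^{i-1})$. So the last sum in the display tends to at least $\Lambda/8$. This yields $\epsilon\le81e^{-\Lambda/8}$, contrary to assumption.

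We may therefore fix $J\ge1$ with $p_J\ge1/9$. Put $W=w_J$ and $P=2^J$. Choose $N>P$ so large that $N-P$ independent trials with success probability $p_0$ contain $P$ consecutive successes with probability at least $1/9$.

*4.4.2. The two environments.* Let $M$ and $M'$ be the full grid rectangles $[0,W]\times[0,2N]$ and $[0,W]\times[0,2N+P]$. Let $\nu(x)$ be the largest $j\le J$ such that $w_j$ divides $x$. In both environments, cell $(x,y)$ displays its edges, $x$, and $y\bmod2^{\nu(x)}$. In addition, there are two *rulers*.

- The lowest $N+1$ cells of the left column display their distance from the bottom.
- The highest $N+P+1$ cells of the right column display their distance from the top.

Every row contains a ruler cell, and each ruler cell has a unique output.

Both environments have profile $\varphi$. Cells in different columns have different outputs, so consider two cells in one column at distance $r$. Let $2^{j-1}$ be the largest power of two dividing $r$. If $j\le J$, the cells are distinguished by walking left to a multiple of $w_j$, which takes at most $w_j\le\varphi(r)$ steps. If $j>J$, they are distinguished by walking to a ruler in the row of the first cell, which takes at most $W\le\varphi(r)$ steps.

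Moving down $2N+P$ times is a distinguishing sequence for both environments.

Call the bottom row and the left ruler *lower* cells, and the top row and the right ruler *upper* cells. Let $0\le\Delta\le P$. Cell $(x,y)$ of $M$ and cell $(x,y+\Delta)$ of $M'$ have the same output provided that

$$2^{\nu(x)}\mid\Delta,\qquad\Delta=0\text{ if }(x,y)\text{ is lower},\qquad\Delta=P\text{ if }(x,y)\text{ is upper}. \tag{6}$$

The last two conditions alone ensure that they have the same edges.

*4.4.3. The adversary.* Fix the algorithm's coin tosses, and consider its walk in $M$ from $(0,0)$ with no faults. We reproduce the percepts of this walk in $M'$.

A *passage* is a minimal run of steps from a lower cell to an upper cell, or from an upper cell to a lower cell. Passages are disjoint and alternate in direction. A passage either joins the two rulers or has at least $N-P$ steps. We define certain sets of $P$ steps in each passage to be *bursts*.

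If the passage does not join the rulers, a burst is any $P$ consecutive steps.

For a passage joining the rulers, call an interval of columns $[iw_j,(i+1)w_j]$ a *$j$-gap*. A *crossing* of a gap is a run of steps from one of its boundary columns to the other that stays strictly between them in the meantime. Choose a crossing of $[0,W]$ within the passage. Recursively, within each chosen crossing of a $j$-gap, choose a crossing of each of its $k_j$ constituent $(j-1)$-gaps. These subcrossings are disjoint.

A crossing of a $0$-gap is a single step, and that step is its only burst. A burst for a crossing of a $j$-gap is the union of bursts for two of its chosen subcrossings, so it has $2^j$ steps. A burst for the passage is a burst for its crossing of $[0,W]$.

When the walk stands in column $x$, no crossing of a $\nu(x)$-gap is in progress. Consequently, the number of steps of such a burst already taken is a multiple of $2^{\nu(x)}$.

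Now mark each step of a passage independently with probability $p_0$. By the choices of $J$ and $N$, the marked steps contain a burst with probability at least $1/9$. Condition on this event and select one marked burst. Do this independently for all passages, and let $F$ be the union of the selected bursts. A set $S$ meets at most $|S|$ passages, so

$$\Pr(S\subseteq F)\le9^{|S|}p_0^{|S|}=\epsilon^{|S|}.$$

Start the robot at $(0,0)$ in $M'$. At each step in $F$, the adversary displaces it by one cell: upward in a passage from lower to upper, and downward in the opposite kind. At that step it shows the percept of the walk in $M$.

By induction, the position in $M'$ is the position in $M$ plus $(0,\Delta)$, with $0\le\Delta\le P$. The last two conditions of (6) hold at all times. The first holds after every step that is not faulty. The robot therefore receives exactly the same percepts in the two environments.

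For each outcome of its coins, the algorithm gives the same answer in $M$ and $M'$. Its two success probabilities sum to at most $1$, which proves Theorem 2. □

## 5. Weak sensors and random offices

The sensors of Dean et al. need only be correct with probability $\alpha>1/2$. Theorem 1 extends to such sensors. Unlike those authors, we allow a fresh observation after the action $0$, though that action may also displace the robot.

**Corollary 1.** *Suppose that each action has two coins, all independent. The first forces the movement to be correct, with probability $1-\eta$. The second forces the percept to be correct, with probability $\alpha=\frac12+\sigma>\frac12$. Whatever is not forced is chosen by the adversary as before. There is a constant $C'$ such that, if $\eta\le(\sigma e^{-\Lambda})^{C'}$, environments with profile $\varphi$ can be learned with probability $1-\delta$ in time polynomial in $e^\Lambda$, $m$, $1/\delta$ and $1/\sigma$.*

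*Proof.* Let $\Lambda'=\Lambda+\ln(1/\sigma)+A$ for a large constant $A$, and let $k=\lceil(\Lambda'/\sigma)^2\rceil$. In $\mathcal W_0$, follow each of the two actions by $k-1$ actions $0$, and use the most frequent of the $k$ percepts.

A *mishap* is a failed movement coin, or a group of $k$ actions in which at most half of the observation coins succeed. The latter has probability at most $e^{-2\Lambda'^2}$ by Hoeffding's inequality. Taking $D_\tau$ to be six times the number of mishaps in step $\tau$ gives a walker with reach $6k$.

Since $\ln(6k)\le5\Lambda'$, inequality (3) holds with $\Lambda'$ in place of $\Lambda$, and the resulting constants $C_1$ and $K$ do not depend on $A$. It remains to check that the left side of (4) is at most $T_1^{-|I|}$. Its factors are independent, and each has mean at most

$$\bigl(1+\eta e^{6K\Lambda'}\bigr)^{2k}\bigl(1+e^{6K\Lambda'-2\Lambda'^2}\bigr)^2-1 .$$

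Because $\ln T_1=O(\Lambda')$, this is at most $1/T_1$ when $A$ and then $C'$ are large enough. □

Dean et al. also experimented with offices formed by choosing grid edges at random. We consider the version in which the edges are independent.

**Corollary 2.** *Keep each edge of an $N\times N$ grid independently with a fixed probability $p\in(0,1)$. With probability $1-o(1)$, every component can be learned in time polynomial in $N/\delta$ under faults of rate $1/\mathrm{polylog}\,N$.*

*Proof.* Suppose that distinct cells $q$ and $q+v$ of one component have the same $\ell$-view. That view cannot be the whole component, since a finite set is not invariant under translation by $v$. So it involves at least $\ell$ edges of the grid.

Explore breadth first from $q$, comparing each grid edge met with its translate by $v$. Each comparison reveals at most two new edges, so at least $\ell/2$ comparisons reveal a new one. Each of these finds a difference with conditional probability at least $\min(p,1-p)$. The supposition therefore has probability at most $\max(p,1-p)^{\ell/2}$.

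A union bound over pairs of cells gives a constant profile $\varphi=O_p(\log N)$. Then $\Lambda=O_p(\log\log N)$, and Theorem 1 applies. □

## 6. Related work

The closest work is that of Dean et al. (1995). Ron and Rubinfeld (1997) learn automata with noisy outputs and no reset in time polynomial in the cover time. Both papers treat automata that need not be grids, and both require deterministic movement.

Basye, Dean and Vitter (1989) allow movement errors but rely on recognizable landmarks. Basye, Dean and Kaelbling (1995) allow both kinds of error, under further assumptions about the outputs, the errors and the robot's ability to explore. Shatkay and Kaelbling (2002) use odometry to fit hidden Markov models of buildings, without a guarantee of exact recovery. We know of no earlier criterion for when exact map learning tolerates a constant rate of arbitrary errors of both kinds.

Noise thresholds go back to von Neumann (1956), and our use of a hierarchy of simulations comes from Gács (1986). Durand, Romashchenko and Shen (2012) use a series of the form $\sum_j2^{-j}\log\beta_j$ as a sufficient condition for a random set of errors to separate into isolated islands. The count in Section 4.3.3 is of the same kind. Repeating ANCHOR until one call must have been sound resembles the phase-king method for Byzantine agreement (Berman, Garay & Perry, 1989). What we add is the recovery procedure for an unknown maze, the bounded correction that keeps the total amplification of errors constant, and the matching impossibility result.

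Several related problems concern reading labels from uncertain positions. Synchronization strings (Haeupler & Shahrasbi, 2017) make positions recoverable, but the designer chooses the labels. Scenery reconstruction with errors (Matzinger & Rolles, 2003; Lakrec, 2019) treats random labels seen along a random walk. In trace reconstruction the labels are arbitrary, the reader is passive and the errors are independent. There, quasipolynomially many traces suffice (Burudgunte, Valiant & Wang, 2026) and polynomially many do not (OpenAI, 2026).

## 7. Conclusions

In grid environments, neither reliable movement nor reliable observation is needed for exact map learning. A constant rate of adversarial error in both can be tolerated with almost linearly many actions, provided that $\sum_r r^{-2}\ln\varphi(r)$ converges. For profiles satisfying the growth condition of Theorem 2, convergence is also necessary.

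Several questions remain. Our upper bound uses the fact that displacements in a grid add, and it does not extend as it stands to arbitrary automata. Our lower bound uses a large output alphabet and an adversary that can foresee the robot's commands. A weaker condition might suffice against weaker adversaries. Finally, the robot is given $\varphi$, much as the robot of Dean et al. is given a distinguishing sequence. We do not know whether a bound on $\Lambda$ alone would do.

## References

Basye, K., Dean, T., & Kaelbling, L. (1995). Learning dynamics: System identification for perceptually challenged agents. *Artificial Intelligence* 72:139–171.

Basye, K., Dean, T., & Vitter, J.S. (1989). Coping with uncertainty in map learning. In *Proceedings IJCAI 11*. 663–668.

Berman, P., Garay, J.A., & Perry, K.J. (1989). Towards optimal distributed consensus. In *Proceedings of the Thirtieth Annual Symposium on Foundations of Computer Science*.

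Burudgunte, A., Valiant, P., & Wang, H. (2026). Quasipolynomial trace reconstruction. arXiv:2607.04073.

Dean, T., Angluin, D., Basye, K., Engelson, S., Kaelbling, L., Kokkevis, E., & Maron, O. (1995). Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning* 18:81–108.

Durand, B., Romashchenko, A., & Shen, A. (2012). Fixed-point tile sets and their applications. *Journal of Computer and System Sciences* 78:731–764.

Gács, P. (1986). Reliable computation with cellular automata. *Journal of Computer and System Sciences* 32:15–78.

Haeupler, B., & Shahrasbi, A. (2017). Synchronization strings: Codes for insertions and deletions approaching the Singleton bound. In *Proceedings of the Forty-Ninth Annual ACM Symposium on Theory of Computing*.

Lakrec, T. (2019). Scenery reconstruction for random walk on random scenery systems. arXiv:1909.07470.

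Matzinger, H., & Rolles, S.W.W. (2003). Reconstructing a random scenery observed with random errors along a random walk path. *Probability Theory and Related Fields* 125:539–577.

OpenAI (2026). Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math.

Ron, D., & Rubinfeld, R. (1997). Exactly learning automata of small cover time. *Machine Learning* 27:69–96.

Shatkay, H., & Kaelbling, L.P. (2002). Learning geometrically-constrained hidden Markov models for robot navigation: Bridging the topological-geometrical gap. *Journal of Artificial Intelligence Research* 16:167–207.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press. 43–98.
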